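# On the Width Needed for Global Convergence in ReLU Networks with Untrained Output Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide a ReLU layer with fixed output weights $\pm\hat c$ must be for gradient flow (GF) to fit $n$ data points, when $\hat c$ may be as large as we like. For well-conditioned Gram matrices, the worst-case answer depends on how the output signs are drawn. Up to logarithmic factors, it is $n$ if the signs are independent and $\sqrt n$ if exactly half of them are positive. Below these widths, GF can permanently deactivate a training point while it cancels the network's own random initial output. In particular, the logarithmic-width guarantee stated by Chen, Vanden-Eijnden and Bruna does not hold. For their partially-trained three-layer network, a convergence rate that is uniform in $n$ requires nearly linear width under both sign schemes, even on orthogonal inputs.

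## 1 Introduction

Chen, Vanden-Eijnden and Bruna [1] study neural networks (NNs) in which one layer of width $m$ is trained between a fixed embedding and fixed output weights $\pm\hat c$. If the Gram matrix $G$ of the embedded inputs is positive definite, the loss decays exponentially as long as every training point activates a constant fraction of the neurons. They take $\hat c$ large, so that the labels can be fitted without losing this fraction. Their Theorem 1 states that $m\ge C(1+\hat c^2)\log(n/\delta)$ is then enough.

A large $\hat c$ makes the labels easy to fit. It does not help with the random output at initialization, which is itself proportional to $\hat c$. This output is small at each point, but GF must cancel it at all $n$ points, and the resulting forces can add up. We therefore ask: *how wide must a network be to survive the cancellation of its own initial output?* The question is purely dynamical, since two ReLU neurons can interpolate any labels when $G$ is positive definite.

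### 1.1 Summary of main contributions

For Gram matrices with bounded condition number and large $\hat c$, we obtain the following thresholds.

| Initialization | Width sufficient for linear-rate convergence | Widths at which GF can fail |
|---|---|---|
| Independent signs, as in [1] | $Cn$ | $o(n/\log n)$ |
| Balanced signs | $C\sqrt n\log^2 n$ | $o(\sqrt{n/\log n})$ |
| Paired neurons | $C\log n$ | $\le\log_2 n$ |

The last row and the bound $Cn$ follow from known arguments. Our contributions are:

1. The two polynomial lower bounds. They hold for every $\hat c\ge1$, with $G$ arbitrarily close to the identity (Theorem 1).
2. The nearly matching upper bound for balanced signs. It also covers random labels in the Neural Tangent Kernel (NTK) scaling $\hat c=\sqrt m$ (Theorem 2).
3. For the partially-trained three-layer (P-3L) NN on orthogonal inputs, a proof that the active fraction collapses and no uniform rate holds when $m=o(n/\log n)$, even with balanced signs (Theorem 3).

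### 1.2 Related works

**Sufficient widths.** For the squared loss with fixed output weights, polynomial widths were obtained in [3, 4, 5]. On well-conditioned inputs, the best bound we know is linear in $n$. It is due to Oymak and Soltanolkotabi [4], who use balanced signs. Dana, Pillaud-Vivien and Bach [6] train both layers and show that logarithmic width suffices when the off-diagonal part of $G$ has norm at most $c/\sqrt n$. Polylogarithmic widths are known for the logistic loss under a margin condition [7]. The infinite-width P-3L NN is studied in [2].

**Failure of training.** The lower bounds in [5] use planar data that narrow networks cannot represent. The failure in [8] is driven by the labels at small initialization, and the one in [9] concerns low-dimensional data. We know of no earlier super-logarithmic lower bound for well-conditioned inputs at arbitrarily large output scale.

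**The initial output.** Pairing neurons to cancel the initial output is a standard device [5, 10, 11]. Li et al. [12] observed that, on average over a random output layer, the initial gradient lowers positive activations. Our balanced lower bound and Theorem 3 follow this effect along the training trajectory.

## 2 Problem setup

### 2.1 Model

Let $\sigma(x)=\max(x,0)$. As in [1], consider
$$f(x)=\frac{\hat c}{m}\sum_{i=1}^m s_i\,\sigma(h_i(x)),\qquad h_i(x)=\frac1{\sqrt D}\sum_{j=1}^D W_{ij}\phi_j(x),$$
where $s_i\in\{\pm1\}$ and only $W$ is trained. Given data $(x_a,y_a)_{a\in[n]}$ with $n\ge2$, put
$$\mathcal L=\frac12\sum_a(f(x_a)-y_a)^2,\qquad G_{ab}=\frac1D\sum_j\phi_j(x_a)\phi_j(x_b).$$
A shallow NN has $D=d$ and $\phi_j(x)=x_j$. Every positive definite $G$ arises in this way with $d=n$. We assume the following throughout.

**Assumption 1.** $G$ is positive definite and $\frac14\le G_{aa}\le1$ for all $a$.

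The rows $W_i$ are initialized as standard Gaussian vectors, in one of three ways.

- **(I) Independent.** The rows and the uniformly random signs are all independent.
- **(B) Balanced.** The rows are independent, $m$ is even, and $s_i=(-1)^i$.
- **(P) Paired.** As in (B), except that $W_{2j}=W_{2j-1}$.

### 2.2 Training with gradient flow

Write $h_i=(h_i(x_a))_a\in\mathbb R^n$ and $e=(y_a-f(x_a))_a/\hat c$. We measure time in units of $\hat c^{-2}$. The GF of [1] is then
$$\dot h_i=s_i\,G\,\Sigma_i\,e,\qquad \Sigma_i=\operatorname{diag}(\sigma'_{ia})_{a\in[n]}.\tag{1}$$
Here $\sigma'_{ia}$ equals $1$ if $h_{ia}>0$, equals $0$ if $h_{ia}<0$, and is any measurable choice in $[0,1]$ if $h_{ia}=0$. Absolutely continuous solutions exist [14]. Our results hold for all of them, including those with the convention $\sigma'(0)=0$.

For almost every $t$, the chain rule gives
$$\dot e=-K^te,\qquad K^t=\frac1m\sum_i\Sigma_iG\Sigma_i\succeq\lambda_{\min}(G)\,\eta^t I,\qquad \eta^t=\min_a\frac1m\sum_i\mathbf 1_{h^t_{ia}>0}.\tag{2}$$
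In particular, $\mathcal L^t=\hat c^2\|e^t\|^2/2$ is non-increasing.

## 3 Convergence analysis

### 3.1 Models with a fixed embedding

We begin with a baseline. Its proof in Appendix B is a variant of the argument for Lemma 1 of [1].

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $\lambda=\lambda_{\min}(G)$, $\delta\in(0,1)$ and $\hat c\ge C\|y\|/\sqrt\lambda$. Suppose that $m\ge Cn/(\lambda\delta)$ under (I) or (B), or that $m\ge C\log(2n/\delta)$ under (P). Then, with probability at least $1-\delta$, $\mathcal L^t\le\mathcal L^0e^{-\lambda t/4}$ for all $t\ge0$.*

The logarithm is needed under (P). If $G=I$ and $m\le\log_2n$, then with high probability some point activates no neuron at initialization, and this never changes. Without pairing, far more width is needed.

**Theorem 1 (Lower bounds).** *Fix a sufficiently small $\varepsilon>0$. Let $m\to\infty$ with*
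$$m\log m=o(n)\ \text{ under (I)},\qquad\text{or}\qquad m^2\log m=o(n)\ \text{ under (B)}.$$
*There are Gram matrices with unit diagonal and $\|G-I\|\le\varepsilon$, and labels $y\in\{0,1\}^n$ with $\|y\|^2=2$, such that with probability tending to one,*
$$\mathcal L^t\ge\tfrac12\qquad\text{for all }t\ge0\text{ and all }\hat c\ge1 .$$

The proof is in Appendix C. It uses a point whose correlation with each of $k$ orthogonal points is $\pm\varepsilon/\sqrt k$. Under (I), the imbalance of the signs gives the $k$ initial outputs a common offset of order $m^{-1/2}$. Removing this offset shifts the pre-activations of the special point by order $\varepsilon\sqrt{k/m}$. Under (B) there is no offset, but each neuron is still correlated with its own contribution to the output. This gives a shift of order $\varepsilon\sqrt k/m$. A shift much larger than $\sqrt{\log m}$ deactivates every positive neuron at that point.

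**Remark.** In Theorem 1, the diagonal of $G$ and $\|y\|$ are fixed and the condition number is bounded. Theorem 1 of [1] would therefore give convergence with $\hat c=O(1)$ and $m=O(\log n)$, so it cannot hold as stated. The gap is in the proof of Lemma 2 there. The event $\sum_a f^0(x_a)^2\ge\|y\|^2$ only forces some $|f^0(x_a)|$ to reach $\|y\|/\sqrt n$, not $\|y\|$. Correcting this costs a factor $n$ in the width, and Theorem 1 shows that this factor is unavoidable up to logarithms.

Balancing the signs removes a factor of nearly $\sqrt n$ for every well-conditioned data set.

**Theorem 2 (Balanced signs).** *Given $0<\lambda\le\Lambda$ and $\delta\in(0,1)$, there is $C_0$ with the following property. Assume (B), $\lambda I\preceq G\preceq\Lambda I$ and $C_0\sqrt n\log^2n\le m\le n^2$. Assume also that either*

*(a) $\hat c\ge C_0\|y\|$, or*

*(b) $\hat c\ge\sqrt m$, and the labels are independent centered random variables in $[-1,1]$, independent of the initialization.*

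*Then, with probability at least $1-\delta$, $\mathcal L^t\le\mathcal L^0e^{-\lambda t/2}$ for all $t\ge0$.*

In case (a), widths above $n^2$ are covered by Proposition 1. The proof of Theorem 2 is in Appendix D. When $m\ll n$, the Euclidean displacement of a typical neuron is large, so a bound on path length does not suffice. We instead split each displacement into a part with uniformly small entries and a part of small Euclidean norm. Changes in the activation pattern respect this splitting because most of them occur on a sparse random set.

### 3.2 Models with a high-dimensional random embedding

In the P-3L NN, $\phi_j(x)=\sigma(\zeta_j^\top x/\sqrt d)$ with independent standard Gaussian vectors $\zeta_j$. For orthogonal inputs of norm $\sqrt d$, the Gram matrix converges as $D\to\infty$ to
$$\bar G=\Big(\frac12-\frac1{2\pi}\Big)I+\frac1{2\pi}\mathbf 1\mathbf 1^\top .$$
Its condition number is of order $n$, so Theorem 3 of [1] asks for $m\gtrsim n^2\log n$. Proposition 1 lowers this to $m\gtrsim n$. The next result, proved in Appendix E, shows that this is optimal up to a logarithm.

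**Theorem 3 (P-3L NN).** *Let $G=\bar G$, assume (I) or (B), and let $m\to\infty$ with $m\log m=o(n)$. Let the labels be arbitrary nonzero numbers, and let $\hat c\ge\|y\|$.*

*(a) For every $\varepsilon>0$ there is $T$ such that, with probability tending to one, at most $\varepsilon mn$ of the pre-activations $h_{ia}$ are positive at time $Tm/n$.*

*(b) For every $r>0$, the probability that some trajectory satisfies $\mathcal L^t\le\mathcal L^0e^{-rt}$ for all $t\ge0$ tends to zero. The same holds for finite $D$ that grows fast enough.*

A shallow NN on the same inputs has $G=I$. The points then decouple, and logarithmic width suffices (compare [6]). The random first layer changes this because it effectively gives each neuron a bias that trains $n$ times faster than its other coordinates. When $m\ll n$, the fastest way to cancel the initial output is to lower these biases and switch the neurons off.

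## 4 Conclusions and limitations

At large output scale, the width that GF needs is governed by the initial output of the network. On well-conditioned data it is of order $n$, $\sqrt n$ or $\log n$, depending on the initialization, with logarithmic gaps in the first two cases.

Our results concern ReLU, the squared loss and untrained output weights. Theorem 1 is a worst-case statement. Theorem 3 excludes a uniform rate but does not exclude slow convergence. We have not determined how the balanced threshold depends on the condition number.

## A Additional notations

- $\overline\sum_i$ stands for $\frac1m\sum_{i=1}^m$, and $x_-=\max(-x,0)$.
- $z_i=h_i^0\sim\mathcal N(0,G)$, and $Z$ is a standard Gaussian variable.
- $\|\cdot\|$ is the Euclidean or operator norm. Constants $c,C>0$ may change from line to line.
- The concentration inequalities and net arguments that we use are standard; see [13].

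## B Proof of Proposition 1

Let $\mathcal E_0$ be the event that, for every $a$, at least $m/4$ neurons have $z_{ia}>1/4$. Since $\mathbb P(z_{ia}>1/4)>0.3$, Hoeffding's inequality gives $\mathbb P(\mathcal E_0)\ge1-ne^{-cm}$.

The vector $\overline\sum_is_i\sigma(z_i)$ vanishes under (P), and its expected squared norm is at most $n/m$ under (I) and (B). So, with probability at least $1-\delta$, the event $\mathcal E_0$ holds and $\|e^0\|\le\sqrt\lambda/100$.

Put $\ell(t)=\max_a\overline\sum_i\int_0^t|\dot h_{ia}|$. While $\ell\le1/32$, at most $m/8$ neurons have moved by $1/4$ at any given point, so $\eta^t\ge1/8$. By Cauchy–Schwarz and (2),
$$\overline\sum_i|\dot h_{ia}|\le(e^\top K^te)^{1/2}\le-\sqrt{8/\lambda}\;\frac{d}{dt}\|e\|.$$
Hence $\ell\le\sqrt8/100<1/32$. By continuity this holds for all time, and (2) gives the rate. ∎

## C Proof of Theorem 1

Constants in this appendix are absolute. Let $k=\min(\lfloor n/2\rfloor-1,\lfloor m^\nu\log^2m\rfloor)$, with $\nu=1$ under (I) and $\nu=2$ under (B).

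A *block with coupling $\alpha$* consists of a point $0$ with label $1$ and *auxiliary points* $1,\dots,k$ with label $0$. Its Gram matrix is the identity, except that $G_{0a}=G_{a0}=\alpha/\sqrt k$ for $a\in[k]$. Let $G$ be block diagonal, with one block of coupling $\varepsilon$, one of coupling $-\varepsilon$, and an identity block with zero labels. Then $\|G-I\|=\varepsilon$, and (1) decouples across the blocks.

Under (I), put $\bar s=\overline\sum_is_i$ and $R=\sqrt k|\bar s|$, and consider the block with $\alpha=\varepsilon\operatorname{sign}\bar s$. Under (B), put $R=\sqrt k/m$ and consider the block with $\alpha=\varepsilon$. In both cases $R/\sqrt{\log m}\to\infty$ in probability. Define
$$J_{ia}(t)=s_i\int_0^t\sigma'_{ia}e_a,\qquad H_i=\frac1{\sqrt k}\sum_{a=1}^kJ_{ia},\qquad Y(t)=\max_i\int_0^t|\dot J_{i0}|,\qquad\theta(t)=1-e^{-t/2}.$$
Then (1) reads
$$h_{i0}=z_{i0}+J_{i0}+\alpha H_i,\qquad h_{ia}=z_{ia}+J_{ia}+\frac{\alpha}{\sqrt k}J_{i0}\quad(a\in[k]).\tag{3}$$

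**Lemma 1.** *With probability tending to one, uniformly over $i$ and over all $t$ with $Y(t)\le R$,*
$$|H_i|\le R\theta+C\varepsilon Y+o(R),\qquad\text{and}\qquad \operatorname{sign}(\alpha)H_i\le-\tfrac16R\theta+C\varepsilon Y+o(R)\ \text{ if }s_i=1 .$$

We work on this event and assume $\max_i|z_{i0}|\le2\sqrt{\log m}=o(R)$. Neither event depends on $\hat c$.

For small $\varepsilon$, (3) and Lemma 1 give
$$|e_0|\le1+\max_i|h_{i0}|\le2Y+\varepsilon Rt/2+o(R).$$
Since $Y(t)\le\int_0^t|e_0|$, Grönwall's inequality yields $Y(t_0)\le0.004\,\varepsilon R$ at $t_0=1/10$. Also $\theta(t_0)/6>0.008$. So every positive neuron satisfies
$$h_{i0}^t\le-0.004\,\varepsilon R+C\varepsilon^3R+o(R)<0\tag{4}$$
at any $t\ge t_0$ with $J_{i0}(t)=J_{i0}(t_0)$ and $Y(t)\le2\varepsilon R$. In particular, (4) holds at $t_0$.

Let $t_1$ be the first time after $t_0$ at which $Y=2\varepsilon R$ or some positive neuron has $h_{i0}=0$. On $[t_0,t_1)$, $J_{i0}$ is constant for positive neurons, and $e_0>0$. For a negative neuron, $J_{i0}$ is therefore non-increasing. It decreases only when $h_{i0}\ge0$, which requires
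$$J_{i0}\ge-z_{i0}-\alpha H_i\ge-\varepsilon R-C\varepsilon^3R-o(R).$$
Hence $Y\le2Y(t_0)+\varepsilon R+C\varepsilon^3R+o(R)\le\frac32\varepsilon R$ on this interval. Together with (4), this forces $t_1=\infty$.

So $f^t(x_0)\le0$ and $\mathcal L^t\ge1/2$ for all $t\ge t_0$. Monotonicity of the loss covers $t<t_0$. ∎

### C.1 Proof of Lemma 1

Put $u=m^{-1/2}\log m$ and $\mu_0=\mathbb E\sigma(Z)=(2\pi)^{-1/2}$. Under (I), we condition on the signs and assume $|\bar s|\le u$, which has probability tending to one.

Fix a time $t$ with $Y(t)\le R$. On $[0,t]$, the last term in (3), $p_i=\alpha J_{i0}/\sqrt k$, has total variation at most $\varrho=\varepsilon Y(t)/\sqrt k$. We have $\varrho\le u$ under (I) and $\varrho\le1/m$ under (B).

Fix an auxiliary point and drop its index. Let $I_i=\mathbf 1_{z_i>0}$, $\bar I=\overline\sum_iI_i$ and $S=\overline\sum_is_iI_i$. Call the point *regular* if
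$$|e^0|,\ |S|,\ |\bar I-\tfrac12|\le u,\qquad\text{and}\qquad\overline\sum_i\mathbf 1_{|z_i|\le x}\le4x\ \text{ for all }x\ge u^2 .$$
By sub-Gaussian concentration, and Chernoff bounds at dyadic $x$, this fails with probability at most $e^{-c\log^2m}$. We may therefore assume that all auxiliary points are regular. Since $k\ge m$, we may likewise assume that
$$\frac1k\sum_{a=1}^k\mathbf 1_{|z_{ia}|\le x}\le4x\qquad\text{for all }i\text{ and all }x\ge u^2.\tag{5}$$

**First-order expansion.** The residual at the point satisfies
$$\dot e=-\bar\eta\,e-\overline\sum_is_i\sigma_i'\dot p_i,\qquad\bar\eta=\overline\sum_i(\sigma'_i)^2 .$$
While $\int|e|\le9u$, we have $|h_i-z_i|\le10u$, and regularity gives $|\bar\eta-\frac12|\le Cu$. This in turn gives $\int|e|\le4(u+\varrho)\le8u$. By continuity, these bounds hold on all of $[0,t]$, and $|h_i-z_i|\le9u$. Comparing with the equation $\dot e=-e/2$ yields
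$$\int_0^t|e-2\dot\theta\,e^0|\le C(u^2+\varrho).\tag{6}$$
With $A_i=2\theta s_ie^0$, it follows that $J_i=I_iA_i+O(u^2+\varrho+u\mathbf 1_{|z_i|\le9u})$.

**Independent signs.** We have $\mathbb E[I_ie^0]=-\frac{\mu_0}2(\bar s+s_i/m)$. Across auxiliary points, the variables $I_ie^0$ are independent and $O(u)$-sub-Gaussian. Summing over these points and using (5), we obtain for all $i$
$$H_i=-\mu_0\theta s_i\sqrt k\,\bar s+O\big(\sqrt k(u^2+\varrho)\big)+o(1).$$
Now $\sqrt k\varrho=\varepsilon Y$, and $\sqrt ku^2/R=u^2/|\bar s|\to0$ in probability. This proves the lemma under (I).

**Balanced signs.** The drift is now of order $1/m$, so we must expand to second order. Put $V=\int_0^\cdot e$. By (6), there is $\omega=Cu^2$ such that $|s_iV-A_i|\le\omega$ and
$$h_i=z_i+\int_0^\cdot\sigma_i'\,dA_i+\tilde p_i,$$
where $\tilde p_i$ starts at zero and has total variation at most $\omega$. We claim that
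$$J_i=I_i\big[s_iV+(z_i+A_i)_-\big]+O(\epsilon_i),\qquad\sigma(h_i)=\sigma(z_i)+J_i+O(\varrho+\epsilon_i),\tag{7}$$
where $\epsilon_i=\omega\mathbf 1_{|z_i|\le9u}+u\mathbf 1_{|z_i|\le\omega}$.

If $z_i<-\omega$, the neuron is never active. If $z_i>9u$, it is always active. If $|z_i|\le\omega$, all terms are $O(u)$. So (7) holds in these three cases. In the remaining case $\omega<z_i\le9u$, it suffices to show that $|h_i-\sigma(z_i+A_i)|\le\omega$. The function $A_i$ is monotone.

- If $A_i$ is non-decreasing, then $h_i$ stays positive and the bound follows.
- If $A_i$ is decreasing, then $h_i\ge z_i+A_i-\omega$. Also $h_i\ge-\omega$, because only $\tilde p_i$ moves $h_i$ while it is negative. From above, $h_i\le z_i+A_i+\omega$ until $h_i$ first vanishes, and $h_i\le\omega$ afterwards.

This proves (7). By regularity and (5), the average of $\epsilon_i$ is $O(u^3)$, whether taken over neurons or over auxiliary points. Therefore
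$$\dot V=e^0-\bar I\,V-\overline\sum_is_iI_i(z_i+A_i)_-+O(\varrho+u^3).$$
Let $\tilde V$ solve this linear equation without the error term, with $\tilde V(0)=0$. Then $V=\tilde V+O(\varrho+u^3)$ and $\tilde V=2\theta e^0+O(u^2)$.

Define $\tilde J_i=I_i[s_i\tilde V+(z_i+A_i)_-]$ at a regular point, and $\tilde J_i=0$ otherwise. These processes depend only on the initial pre-activations at that point, so they are i.i.d. across auxiliary points. They are $O(u)$, and their time derivatives are $O(e^{-t/4})$. Hoeffding's inequality on a time grid of polynomial size gives, uniformly in $i$ and $t$,
$$H_i=\sqrt k\;\mathbb E\tilde J_i+O\big(\sqrt k(\varrho+u^3)\big)+o(1).\tag{8}$$

Permuting the $z_i$ within the sign classes leaves $e^0$ and $\tilde V$ unchanged. Exchanging the two classes reverses the signs of both. Each operation preserves regularity and permutes the $\tilde J_i$. So $\mathbb E\tilde J_i$ does not depend on $i$, and averaging over $i$ gives
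$$\mathbb E\tilde J_i=2\theta\,\mathbb E[Se^0]+\mathbb E[I_i(z_i+A_i)_-]+O(u^3).$$

The first term equals $-2\theta\operatorname{Cov}(\mathbf 1_{Z>0},\sigma(Z))/m=-\mu_0\theta/m$.

For the second term, let $w=s_ie^0+\sigma(z_i)/m$, which is independent of $z_i$. On $\{z_i>0\}$ we have $z_i+A_i=(1-2\theta/m)z_i+2\theta w$. Since $w\ge s_ie^0$ and $e^0$ is symmetric, $\mathbb E\,w_-^2\le\operatorname{Var}\sigma(Z)/(2m)$. The Gaussian density is at most $\mu_0$, and $\operatorname{Var}\sigma(Z)<0.35$. Hence
$$0\le\mathbb E[I_i(z_i+A_i)_-]\le\frac{2\mu_0\theta^2\,\mathbb E\,w_-^2}{1-2/m}\le\frac{\mu_0\theta}{2m}.$$

Up to $O(u^3)$, the mean $\mathbb E\tilde J_i$ thus lies between $-\mu_0\theta/m$ and $-\mu_0\theta/(2m)$. Since $\mu_0/2>1/6$ and $\sqrt ku^3=o(R)$, the lemma follows from (8). ∎

## D Proof of Theorem 2

Constants in this appendix depend on $\lambda,\Lambda,\delta$. Taking $C_0$ large forces $n$ to be large. Put $L=\log n$ and $v=C_1L/\sqrt m$, where $C_1\ge1$ is chosen below. The constants $C$ do not depend on $C_0$ or $C_1$.

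For $j\in[m]$, let $\xi_j=-s_j(\sigma(z_j)-\mathbb E\sigma(z_j))/m$. Let $\xi_0=0$ in case (a) and $\xi_0=y/\hat c$ in case (b), and put $\xi=\sum_{j=0}^m\xi_j$. Because the signs are balanced, $e^0-\xi$ equals $y/\hat c$ in case (a) and $0$ in case (b). So $\|e^0-\xi\|\le1/C_0$.

Let $\bar K=\mathbb EK^0\succeq\frac\lambda2I$, and define
$$P_t=\exp(-t\bar K),\qquad\bar e=P_t\xi,\qquad\omega(t)=\|P_t\xi\|_\infty+\max_i\|G\Sigma_i^0P_t(\xi-\xi_i)\|_\infty .$$
Let $N_i$ be the coordinate projection onto $\{a:|z_{ia}|\le2v\}$, with diagonal entries $N_{ia}$. We need two lemmas.

**Lemma 2.** *With probability at least $1-\delta/3$,*
$$\int_0^\infty\omega\le C\sqrt{\frac Lm},\qquad\int_0^\infty\|(K^0-\bar K)\bar e\|\le\frac{C\sqrt n}m,\qquad\max_{i\in[m]}\|\xi_i\|\le\frac{C\sqrt n}m .$$

**Lemma 3.** *With probability at least $1-\delta/3$, the following hold simultaneously for all $w_1,\dots,w_m\in[-1,1]^n$.*

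1. *$\overline\sum_iN_{ia}\le Cv$ for every $a$.*
2. *Each $GN_iw_i$ splits as $w^\flat+w^\sharp$, with $\|w^\flat\|_\infty\le C\sqrt L$ and $\|w^\sharp\|\le Cv\sqrt n$.*
3. *$\big\|\overline\sum_i\Sigma^0_iGN_iw_i\big\|\le Cv\sqrt n$.*

We work on these events and on the event $\mathcal E_0$ of Appendix B. The rest of the proof is deterministic. Define the continuous non-decreasing function
$$X(t)=\max_i\ \sup_{t'\le t}\ \operatorname{dist}\big(h_i^{t'}-z_i,\ [-v,v]^n\big),$$
where the distance is Euclidean. Our choice of constants will ensure $v\le1/8$. Consider an interval $[0,T]$ with $X:=X(T)\le1/8$. No pre-activation moves by more than $1/4$ on this interval, so $K^t\succeq\frac\lambda4I$.

Write $\Sigma_i=\Sigma_i^0+B_i+B_i'$, where $B_i=N_i(\Sigma_i-\Sigma^0_i)$. A nonzero entry of $B_i'$ requires $|h_{ia}-z_{ia}|>2v$. There are at most $X^2/v^2$ such entries, so
$$\|B_i'x\|\le(X/v)\|x\|_\infty\qquad\text{for all }x.\tag{9}$$
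Put $\Gamma=v\sqrt n+X/v$. We have
$$G\Sigma_i\bar e=G\Sigma_i^0P_t(\xi-\xi_i)+G\Sigma_i^0P_t\xi_i+GB_i\bar e+GB_i'\bar e .$$
By Lemma 2, Lemma 3(2) and (9), this vector equals $x_i^\flat+x_i^\sharp$, where
$$\|x_i^\flat\|_\infty\le C\sqrt L\,\omega,\qquad\|x_i^\sharp\|\le C\omega\Gamma+Ce^{-\lambda t/2}\sqrt n/m.\tag{10}$$

Next,
$$(K^t-K^0)\bar e=\overline\sum_i(B_i+B_i')(x_i^\flat+x_i^\sharp)+\overline\sum_i\Sigma_i^0G(B_i+B'_i)\bar e .$$
We bound $\overline\sum_iB_ix_i^\flat$ by Lemma 3(1), $\overline\sum_i\Sigma_i^0GB_i\bar e$ by Lemma 3(3), and the other terms by (9) and (10). This gives
$$\|(K^t-K^0)\bar e\|\le C\sqrt L\,\omega\Gamma+Ce^{-\lambda t/2}\sqrt n/m .$$
The difference $e'=e-\bar e$ satisfies $\dot e'=-K^te'-(K^t-\bar K)\bar e$. By Lemma 2, $\sqrt L\int_0^\infty\omega\le Cv/C_1$. Hence
$$\int_0^T\|e'\|\le C\Big(\frac1{C_0}+\frac{\sqrt n}m+\frac{v\Gamma}{C_1}\Big).\tag{11}$$

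Finally, $\dot h_i=s_i(x_i^\flat+x_i^\sharp+G\Sigma_ie')$. For large $C_1$, the time integral of $x_i^\flat$ stays in $[-v,v]^n$. So (10) and (11) imply
$$X\le C\Big(\frac1{C_0}+\frac{\sqrt n}m\Big)+\frac C{C_1}\big(v^2\sqrt n+X\big).$$
Fix $C_1$ so large that $C/C_1\le1/2$. Since $v^2\sqrt n\le C_1^2/C_0$, a large $C_0$ then gives $v\le1/8$ and $X\le1/16$. By continuity, $X(t)\le1/16$ for all $t$. So $K^t\succeq\frac\lambda4I$ for all time, which proves the theorem. ∎

### D.1 Proof of Lemma 2

For fixed $x$ and $j\ge1$, the variable $\langle x,\xi_j\rangle$ is a centered $(\sqrt\Lambda\|x\|/m)$-Lipschitz function of a standard Gaussian vector. Together with Hoeffding's inequality for $\xi_0$, this shows that $\langle x,\xi\rangle$ and $\langle x,\xi-\xi_i\rangle$ are $(C\|x\|/\sqrt m)$-sub-Gaussian.

The vector $\xi-\xi_i$ is independent of $\Sigma_i^0$, and $\omega$ involves at most $2n^3$ entries. Hence $\mathbb E\,\omega(t)\le Ce^{-\lambda t/2}\sqrt{L/m}$.

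Let $Q_i=\Sigma_i^0G\Sigma_i^0-\bar K$, which is centered and has norm at most $2\Lambda$. Then
$$(K^0-\bar K)\bar e=\frac1m\sum_{i=1}^m\sum_{j=0}^mQ_iP_t\xi_j .$$
The terms with $j=i$ contribute at most $Ce^{-\lambda t/2}\sqrt n/m$ in expected norm. Two of the remaining terms are orthogonal in $L^2$ unless they have the same index set $\{i,j\}$. Their contribution therefore has second moment at most
$$Ce^{-\lambda t}m^{-1}\sum_j\mathbb E\|\xi_j\|^2\le Ce^{-\lambda t}n/m^2 .$$
The first two bounds follow by integrating in $t$ and applying Markov's inequality. The third follows from $\max_i\|z_i\|\le C\sqrt n$, which holds with probability at least $1-me^{-n}$. ∎

### D.2 Proof of Lemma 3

Part 1 is a Chernoff bound, since $\mathbb EN_{ia}\le Cv$ and $mv\ge\sqrt m$.

For the other parts, write $z_i=z_i'+\sqrt\lambda\,g_i$ with independent $z_i'\sim\mathcal N(0,G-\lambda I)$ and $g_i\sim\mathcal N(0,I)$. Condition on all the $z_i'$ and $\Sigma_i^0$. We may assume $\max_i\|z'_i\|\le C\sqrt n$.

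The $N_{ia}$ are conditionally independent. The density of $Z$ given $Z>x$ is at most $1+|x|$, so $N_{ia}$ has conditional mean at most $Cv(1+|z'_{ia}|)$. Thus, for any vector $x$ determined by the conditioning, $\sum_aN_{ia}|x_a|$ has conditional mean at most $Cv\sqrt n\|x\|$. By Hoeffding's inequality, its fluctuations are $C\|x\|$-sub-Gaussian.

*Part 2.* For a fixed unit vector $x$ with at most $l$ nonzero entries,
$$\sum_aN_{ia}|(Gx)_a|\le C_2\big(v\sqrt n+\sqrt{lL}\big)\tag{12}$$
with probability at least $1-n^{-10l}$. The left side is a seminorm in $x$. Take a union bound over $i$, $l$, all supports, and $\frac12$-nets of size $5^l$. After doubling $C_2$, (12) holds for all $i$, all $l$ and all such $x$.

By duality, any $l$ entries of $GN_iw_i$ have Euclidean norm at most the right side of (12). Let $w^\sharp$ consist of the entries that exceed $2C_2\sqrt L$ in absolute value, and let $l$ be their number. Then $C_2\sqrt{lL}\le\|w^\sharp\|/2$, so $\|w^\sharp\|\le2C_2v\sqrt n$.

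*Part 3.* For a fixed unit vector $x$, with probability at least $1-e^{-3n}$,
$$\overline\sum_i\sum_aN_{ia}|(G\Sigma_i^0x)_a|\le Cv\sqrt n+C\sqrt{n/m}\le Cv\sqrt n .$$
A net of size $5^n$ extends this to all unit vectors, and duality gives the claim. ∎

## E Proof of Theorem 3

By homogeneity of $\sigma$, rescaling $G$ changes time and $\hat c$ only by constant factors. So we take $G=I+\gamma\mathbf 1\mathbf 1^\top$ with $\gamma=1/(\pi-1)$, and assume $\|y\|/\hat c\le C$. We can then write
$$h_{ia}=b_i+g_{ia}+s_i\int_0^t\sigma'_{ia}e_a,\qquad\dot b_i=\gamma s_i\sum_a\sigma'_{ia}e_a,\tag{13}$$
where the $g_{ia}\sim\mathcal N(0,1)$ and $b_i^0\sim\mathcal N(0,\gamma)$ are independent.

Since $\mathbb E\|e^0\|^2\le Cn/m$, it suffices to work on the event $\|e^0\|\le C_*\sqrt{n/m}$ for an arbitrary fixed $C_*$. Put $\tilde y=my/\hat c$ and
$$p(b)=\mathbb P(b+Z>0),\quad\mu(b)=\mathbb E\sigma(b+Z),\quad q=\mu\,(1-p),\quad\upsilon(b)=\operatorname{Var}\sigma(b+Z).$$
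The functions $p,q,\upsilon$ are bounded and Lipschitz. Moreover $q(b)=\operatorname{Cov}(\mathbf 1_{b+Z>0},\sigma(b+Z))=\upsilon'(b)/2>0$.

Let $\beta_i(\tau)$ solve $\beta_i'=-q(\beta_i)$ with $\beta_i(0)=b_i^0$. Then $\beta_i(\tau)\to-\infty$, so $\mathbb E\,p(\beta_1(\tau))$ and $\mathbb E\,\upsilon(\beta_1(\tau))$ decrease to zero as $\tau\to\infty$.

**Lemma 4.** *Fix $T>1$. With probability tending to one, on the above event, at time $Tm/(\gamma n)$ the fraction of positive pre-activations is $\mathbb E\,p(\beta_1(T))+o(1)$, and*
$$\|e\|^2\le\frac nm\big(\mathbb E\,\upsilon(\beta_1(T-1))+o(1)\big).$$

**Lemma 5.** *With probability tending to one, every trajectory with $e^t\to0$ satisfies $\int_0^\infty\|e\|\ge\sqrt{n/(8m)}$.*

Part (a) follows from Lemma 4.

For part (b), suppose that $\|e^t\|\le\|e^0\|\exp(-r't)$ for a fixed $r'>0$. For any fixed $\varepsilon>0$, Lemma 4 shows that $\|e^t\|\le\varepsilon\sqrt{n/m}$ after a time $o(1)$. So for any fixed $t_1$,
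$$\int_0^\infty\|e\|\le\sqrt{n/m}\,\Big(o(1)+\varepsilon t_1+\frac{C_*}{r'}\exp(-r't_1)\Big).$$
Choosing $t_1$ large and then $\varepsilon$ small contradicts Lemma 5.

For finite $D$, fix $n$ and $m$, and realize each $z_i$ as $G^{1/2}$ times a fixed standard Gaussian vector. Then $G$ and the $z_i$ converge almost surely as $D\to\infty$. Suppose that trajectories obeying the bound in (b) exist along a subsequence. By Arzelà–Ascoli and the convergence theorem for differential inclusions [14], a limit of them solves (1) for $\bar G$, and it obeys the same bound. By Fatou's lemma, the upper limit as $D\to\infty$ of the probability in (b) is at most its value for $\bar G$. ∎

### E.1 Proof of Lemma 4

Let $\langle x,w\rangle_n=\frac1n\sum_ax_aw_a$, with norm $\|\cdot\|_n$. Use the time $\tau=\gamma nt/m\in[0,T]$, and denote its derivative by a prime. Constants may depend on $T$ and $C_*$, and all estimates are uniform in $\tau$.

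Put $F=-me=\sum_is_i\sigma(h_i)-\tilde y$, $\bar F=\langle F,\mathbf 1\rangle_n$ and $\tilde F=F-\bar F\mathbf 1$. Then
$$\|F\|_n\le C\sqrt m,\qquad\|\tilde y\|_n=o(\sqrt m),\qquad b_i'=-s_i\langle\Sigma_i\mathbf 1,F\rangle_n .$$
Since $\overline\sum_i\dot b_i^2\le\gamma\,e^\top K^te$, Cauchy–Schwarz gives $\overline\sum_i(b_i-b_i^0)^2\le\gamma t\|e^0\|^2\le C$. So $\overline\sum_ib_i^2\le C$.

Round $b$ to a point $\hat b$ of the grid $m^{-1}\mathbb Z^m\cap[-m,m]^m$, which has at most $e^{Cm\log m}$ points. By (13),
$$|h_{ia}-\hat b_i-g_{ia}|\le U_a:=\frac1m+\int_0^t|e_a|,\qquad\|U\|_n=o(m^{-1/2}).$$
We need two estimates that hold simultaneously at all grid points.

*Second moments.* Define $n\times m$ matrices by
$$A_{ai}=\mathbf 1_{\hat b_i+g_{ia}>0}-p(\hat b_i),\qquad B_{ai}=\sigma(\hat b_i+g_{ia})-\mu(\hat b_i).$$
The rows of $(\mathbf 1,A,B)$ are i.i.d. $C$-sub-Gaussian vectors in $\mathbb R^{2m+1}$. For $m+x\le n$, their sample second-moment matrix is within $C\sqrt{(m+x)/n}$ of its mean in operator norm, with probability at least $1-2e^{-x}$ [13]. Taking $x=Cm\log m$, the error is $o(1)$ on the whole grid.

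*Pre-activations near zero.* Let
$$M_a=\sup_{x\ge0}\big(\#\{i:|\hat b_i+g_{ia}|\le x\}-8mx\big)\in[0,m].$$
If $M_a\ge l\ge1$, then for some $j\ge l$, at least $j$ of these absolute values are at most $j/(8m)$. Hence
$$\mathbb P(M_a\ge l)\le\sum_{j\ge l}\binom mj\Big(\frac j{8m}\Big)^j\le2e^{-l}.$$
As $M_a\le m$, this gives $\mathbb E\exp(M_a^2/(2m))\le1+C/m$. A Chernoff bound yields $\|M\|_n^2\le C+Cm^2\log m/n=o(m)$ on the whole grid. Consequently, the fractions $\psi_a=\overline\sum_i|\sigma'_{ia}-\mathbf 1_{\hat b_i+g_{ia}>0}|$ satisfy
$$\psi_a\le8U_a+M_a/m,\qquad\|\psi\|_n=o(m^{-1/2}).\tag{14}$$

*The equation for the biases.* The vector $F-Bs$ is a multiple of $\mathbf 1$, up to an error of $\|\cdot\|_n$-norm at most $m\|U\|_n+\|\tilde y\|_n=o(\sqrt m)$. The second-moment estimate therefore gives
$$\|\tilde F-Bs\|_n=o(\sqrt m),\qquad\|\tilde F\|_n^2=\sum_i\upsilon(b_i)+o(m),\qquad\big\|\tfrac1nA^\top\tilde F-(s_iq(b_i))_i\big\|=o(\sqrt m).\tag{15}$$
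Put $\hat p_i=\frac1n\sum_a\sigma'_{ia}$. By (14), $\|\psi\|_n\|\tilde F\|_n=o(1)$. Combining this with (15) and the second-moment estimate,
$$b_i'=-s_i\hat p_i\bar F-q(b_i)+\epsilon_i,\qquad\overline\sum_i|\epsilon_i|=o(1),\qquad\overline\sum_i|\hat p_i-p(b_i)|=o(1).\tag{16}$$
By (13), $\bar F'=\sum_is_i\hat p_ib_i'+O(m\|F\|_n/n)$. Hence
$$\frac{\bar F'}m=-\bar F\,\overline\sum_i\hat p_i^2-\overline\sum_is_i\,(pq)(b_i)+o(1).\tag{17}$$

Since $\overline\sum_ib_i^2\le C$, we have $\overline\sum_i\hat p_i^2\ge c$. The $\beta_i$ are i.i.d. and independent of the signs, so $\overline\sum_is_i(pq)(\beta_i)=o(1)$. Put $\Delta=\overline\sum_i|b_i-\beta_i|$. As $|\bar F(0)|/m=o(1)$, equations (17) and (16) imply
$$\int_0^\tau|\bar F|\le C\int_0^\tau\Delta+o(1),\qquad\Delta(\tau)\le\int_0^\tau\big(|\bar F|+C\Delta\big)+o(1).$$
By Grönwall's inequality, $\Delta=o(1)$ and $\int_0^T|\bar F|=o(1)$.

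The last estimate in (16) also holds for the choice $\sigma'_{ia}=\mathbf 1_{h_{ia}>0}$. The law of large numbers then gives the claim on the fraction of positive pre-activations.

At some $\tau\in[T-1,T]$ we have $|\bar F|\le1$. There, (15) gives $\|F\|_n^2\le m(\mathbb E\,\upsilon(\beta_1(T-1))+o(1))$. Since $\|e\|^2=n\|F\|_n^2/m^2$ is non-increasing, the second claim follows. ∎

### E.2 Proof of Lemma 5

Put $u=1/(2\sqrt m)$. For $b\in\mathbb R^m$, define
$$\varphi_a(x)=\sum_is_i\,\sigma(b_i+g_{ia}+s_ix),$$
and let $E_a(b)$ be the event $\varphi_a(-u)\le\tilde y_a\le\varphi_a(u)$.

The function $\varphi_a$ is continuous and non-decreasing, and it is strictly increasing wherever it is nonzero. As $\tilde y_a\ne0$, the equation $\varphi_a(x)=\tilde y_a$ has at most one solution. Condition on the component of $(g_{ia})_i$ orthogonal to $s$. The event $E_a(b)$ then confines $\overline\sum_is_ig_{ia}\sim\mathcal N(0,1/m)$ to an interval of length $2u$. So
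$$\mathbb P(E_a(b))\le(2\pi)^{-1/2}<0.4 .$$

As functions of $b$, the $2n$ quantities $\varphi_a(\pm u)-\tilde y_a$ are affine on each of at most $(2n+1)^m$ boxes. On each box they take at most $(Cn)^m$ sign patterns. By symmetrization and the maximal inequality for finite classes,
$$\mathbb E\sup_b\Big|\frac1n\sum_a\big(\mathbf 1_{E_a(b)}-\mathbb P(E_a(b))\big)\Big|\le C\sqrt{\frac{m\log n}n}\to0 .$$
So, with probability tending to one, no $b$ satisfies more than $n/2$ of the events $E_a(b)$.

Now take a trajectory with $e^t\to0$. We may assume $\int_0^\infty\|e\|<\infty$, so that $b^t$ has a limit $b^\infty$. In the limit, $\sum_is_i\sigma(h_{ia})=\tilde y_a$ for every $a$. By (13), the event $E_a(b^\infty)$ holds whenever $\int_0^\infty|e_a|\le u$. So at least $n/2$ points have $\int_0^\infty|e_a|>u$, and Minkowski's inequality gives
$$\int_0^\infty\|e\|\ge u\sqrt{n/2}=\sqrt{n/(8m)}.\qquad∎$$
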